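\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cJ{\mathcal J}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cC{\mathcal C}
\def\cA{\mathcal A_{\mathcal G}}
\def\one{\mathbf 1}

\begin{document}

\title{A maximum principle for delayed stochastic Volterra integral equations with irregular drift and nondegenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a necessary maximum principle for stochastic Volterra integral equations with a pure delay and kernel $(t-s)^{H-1/2}$, $0<H<1$, whose drift and running reward need not be differentiable in the state. These two coefficients may lie in the H\"older--Zygmund space $\cC^\alpha$ with $\alpha>1-\frac1{2H}$. For $H<\frac12$ this covers bounded Borel functions and some distributions. Bounded Borel functions are also allowed for $H=\frac12$, if the coefficients are $C^1$ in $t$. The diffusion coefficient is bounded, $C^1$ and uniformly positive definite, and the terminal reward is $C^1$ with bounded gradient. The controller's information is an arbitrary subfiltration if the control enters neither the diffusion nor the irregular terms. Otherwise it must have a time lag. Counterexamples show that the performance functional may fail to be differentiable when $\alpha<1-\frac1{2H}$, and that the principle may fail when the control enters the irregular terms and the lag merely equals the delay.
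\end{abstract}

\noindent\textbf{MSC}: Primary: 93E20, 60H20; Secondary: 49K45, 60H50\\[.08in]
\noindent\textbf{Keywords}: Stochastic Volterra equations with delay, anticipated backward equations, partial information, measurable drift, regularization by noise.

\section{Introduction}

Many systems with memory react to their past through thresholds. A bonus is paid, or a penalty is charged, according to whether an earlier value of the state exceeded some level. The coefficients of such a system are discontinuous. The stochastic maximum principle then meets an obstacle at its first step, because the adjoint equation contains the derivatives of the coefficients with respect to the state. In this paper we show that delay and nondegenerate noise together remove this obstacle.

Fix $\delta>0$ and $H\in(0,1)$, and put $K(t)=t^{H-1/2}$. We study the stochastic Volterra integral equation (SVIE)
\begin{equation}\label{state}
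\left\{
\begin{aligned}
X^u(t)&=x_0(t)+\int_0^tK(t-s)\,b(t,s,X^u(s-\delta),u(s))\,ds\\
&\qquad+\int_0^tK(t-s)\,\sigma(t,s,X^u(s-\delta),u(s))\,dB(s),\quad t\in[0,T],\\
X^u(t)&=x_0(t),\quad t\in[-\delta,0).
\end{aligned}\right.
\end{equation}
The control $u$ is adapted to a subfiltration $(\cG_t)$ of the Brownian filtration, and is chosen to maximize
\begin{equation}\label{cost}
J(u)=\E\left[\int_0^Tf(s,X^u(s-\delta),u(s))\,ds+g(X^u(T))\right].
\end{equation}

The scalar case with $H=\frac12$ is the problem of Konan and Aman \cite{KA}. They derive an anticipated backward SVIE for the adjoint process, and identify the critical points of $J$ with those of the conditional Hamiltonian. They assume that $b,\sigma,f$ are $C_b^2$ in the state and that the second adjoint component is differentiable in time. Their work follows that of Yong \cite{Yong} and of Agram, \O ksendal and Yakhlef \cite{AO,AOY} on equations without delay. Hamaguchi \cite{H1} treats delay and singular kernels with $C^1$ coefficients. Nonconvex control sets are handled in \cite{WY,MSWZ,H2} with $C^2$ coefficients. For stochastic differential equations without delay, Lipschitz coefficients are studied in \cite{BDM}. The work closest to ours in spirit is that of Menoukeu-Pamen and Tangpi \cite{MT}, who allow a measurable drift under additive Brownian noise and express the adjoint through local time; see \cite{KBMS} for models with jumps. The weak formulation of Volterra control is developed in \cite{Weak}. It is a different problem from the one considered here, where the noise and the information are fixed.

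We write $b=b^0+b^1$ and $f=f^0+f^1$. The terms $b^0,f^0,\sigma$ are bounded and $C^1$, the gradient of $g$ is bounded and continuous, and $\sigma$ is uniformly positive definite near $s=t$. Section 2 gives the full assumptions. As functions of the state, the deterministic terms $b^1,f^1$ may be
\begin{itemize}
\item bounded Borel, if $H\le\frac12$ (with $C^1$ dependence of $b^0,b^1,\sigma$ on $t$ when $H=\frac12$);
\item of class $\cC^\alpha$ with $\alpha>1-\frac1{2H}$, for any $H\in(0,1)$.
\end{itemize}
If the control acts only through $b^0$ and $f^0$, the subfiltration is arbitrary. The control may enter $\sigma$ if the information has a positive lag, and it may enter $b^1,f^1$ if the lag exceeds $\delta$. Under these conditions we construct the adjoint and the conditional Hamiltonian, compute the derivative of $J$, and prove the necessary maximum principle for convex control sets. When $\sigma$ is uncontrolled we obtain the global maximum condition for arbitrary control sets.

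To our knowledge this is the first Pontryagin principle for Volterra equations in strong formulation with discontinuous or distributional drift. In the model of \cite{KA}, it replaces two bounded derivatives of $b$ and $f$ in the state by measurability and assumes nothing about the adjoint. The main price is the nondegeneracy of $\sigma$ and the condition on the information. The delay is essential to our proofs, and we do not address sufficient conditions.

Several ideas are borrowed. The use of the delay to make the state conditionally Gaussian goes back to Bell and Mohammed \cite{BM}. The averaging of irregular functions along rough paths is due to Davie \cite{Davie} and to Catellier and Gubinelli \cite{CG}, where the exponent $1-\frac1{2H}$ appears. Lemma \ref{lemI} combines the removal of the last piece of drift, as in \cite{FP,DR}, with the dyadic martingale argument of L\^e \cite{Le}. Lemma \ref{lemII} uses the time reversal of F\"ollmer, Protter and Shiryaev \cite{FPS}.

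Section 2 sets out the assumptions and the spaces. Section 3 proves the averaging estimates and solves the state equation. Section 4 constructs the adjoint, and Section 5 proves the maximum principle. Section 6 applies it to a consumption problem, and Section 7 contains the counterexamples.

\section{Formulation of the problem}

Let $B$ be an $n$-dimensional Brownian motion with augmented filtration $(\cF_t)$, and set $\cF_t=\cF_0$ for $t<0$. We write $\E_t=\E[\,\cdot\,|\cF_t]$, and $\|\cdot\|_p$ for the norm of $L^p(\P)$. The state takes values in $\R^n$. Let $(\cG_t)$ be a subfiltration satisfying the usual conditions. A \emph{control} is a bounded, $(\cG_t)$-progressive, $\R^d$-valued process. Given a nonempty set $U\subset\R^d$, we denote by $\cA$ the set of $U$-valued controls.

Let $\gamma_\tau$ be the density of $N(0,\tau I)$ and let $P_\tau\varphi=\gamma_\tau*\varphi$, acting on the state variable. Put $\partial_i=\partial/\partial x_i$ for $1\le i\le n$, and let $\partial_0$ be the identity. For $\nu\ge0$ set
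\[
|F|_\nu=\sup_{0<\rho\le1}\rho^{\nu/2}\sup_x|P_\rho F(x)|.
\]
Let $\cC^\alpha=B^\alpha_{\infty,\infty}(\R^n)$. For $\nu>0$, $|\cdot|_\nu$ is an equivalent norm on $\cC^{-\nu}$ \cite[Section 2.6.4]{Triebel}. Hence
\begin{equation}\label{heat1}
|\partial_i\varphi|_{1-\alpha}\le C\|\varphi\|_{\cC^\alpha},\qquad \alpha<1,\quad 0\le i\le n.
\end{equation}
For $\rho,\tau\le1$, the semigroup property gives $|\nabla^jP_\rho F|\le C\rho^{-(\nu+j)/2}|F|_\nu$. It follows that $|P_\rho(P_\tau F-F)|\le C\rho^{-\nu/2}\min(1,\tau/\rho)|F|_\nu$, and so
\begin{equation}\label{heat2}
|P_\tau F-F|_{\nu'}\le C\tau^{(\nu'-\nu)/2}|F|_\nu,\qquad \nu<\nu'\le\nu+2.
\end{equation}

We make the following assumptions, for some $\lambda>0$ and $\theta\in(0,\delta]$.
\begin{description}
\item[(A1)] The function $x_0$ is bounded and Borel. The maps $b^0,f^0,\sigma,g$ are jointly measurable and $C^1$ in $(x,u)$. Their first derivatives are bounded and uniformly continuous in $(x,u)$, uniformly in the other variables, and $b^0,f^0,\sigma,g(0)$ are bounded. The map $\sigma$ is deterministic, $b^0$ and $f^0$ are progressive in $(s,\omega)$, and $g$ is $\cF_T$-measurable.

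\item[(A2)] The terms $b^1,f^1$ are deterministic, vanish for $s\le\delta$, and belong to a space $\mathbb B$ in the variable $x$. As $\mathbb B$-valued functions of $u$ they are bounded, with bounded and uniformly continuous derivative, uniformly in $(t,s)$. One of two cases holds.
\begin{itemize}
\item[(I)] $\mathbb B=\cC^\alpha$ with $1-\frac1{2H}<\alpha<1$, and $P_\tau b^1,P_\tau f^1$ are jointly Borel for $\tau>0$.
\item[(II)] $H=\frac12$, $\mathbb B$ is the space of bounded Borel functions with the supremum norm, and $b^1,f^1$ are jointly Borel. Moreover $b^0,b^1,\sigma$ are $C^1$ in $t$, and $\partial_tb^0,\partial_tb^1,\partial_t\sigma$ satisfy the conditions imposed above on $b^0,b^1,\sigma$.
\end{itemize}

\item[(A3)] $\langle\sigma(t,s,x,u)e,e\rangle\ge\lambda|e|^2$ for all $e\in\R^n$ whenever $0\le t-s\le\theta$.

\item[(A4)] (a) If $\sigma$ depends on $u$, then $\cG_t\subset\cF_{t-\theta}$ for all $t$.\\
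(b) If $b^1$ or $f^1$ depends on $u$, then $\cG_t\subset\cF_{t-\delta-\theta}$ for all $t$.
\end{description}

\begin{remark}
For $s\le\delta$ the delayed state is prescribed, so a term $b^1(t,s,x_0(s-\delta),u)$ can be counted as part of $b^0$, and likewise for $f^1$. For $H<\frac12$, case (I) with $\alpha=0$ contains the bounded Borel functions. For $n=1$ and $H<\frac14$ it contains Dirac masses, which lie in $\cC^{-1}$.
\end{remark}

We call a process \emph{$\theta$-delayed} if it is progressive for the filtration $(\cF_{t-\theta})$. Processes are identified up to modification. We need two spaces.
\begin{itemize}
\item $\cY$ is the space of scalar or vector progressive processes of the form
\begin{equation}\label{rep}
Y(t)=y(t)+\int_0^tK(t-s)a(t,s)\,ds+\int_0^tK(t-s)c(t,s)\,dB(s).
\end{equation}
Here $a,c$ are jointly measurable, $a(t,\cdot)$ is progressive, $y$ and $c(t,\cdot)$ are $\theta$-delayed, and
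\[
\sup_{0\le s\le t\le T}\big(\|y(t)\|_p+\|a(t,s)\|_p+\|c(t,s)\|_p\big)<\infty\quad\text{for all }p\in[2,\infty).
\]
In case (II) we require $a,c$ to be absolutely continuous in $t$, and we add $\|\partial_ta\|_p+\|\partial_tc\|_p$ inside the supremum. We let $[Y]_p$ be the infimum of this supremum over all representations. The Burkholder--Davis--Gundy (BDG) inequality gives $\sup_t\|Y(t)\|_p\le C[Y]_p$. Boundedness and convergence in $\cY$ refer to all the norms $[\cdot]_p$.

\item $\cX\subset\cY$ is the set of $\R^n$-valued processes having a representation with $|a|,|c|\le C_0$ and $\langle c(t,s)e,e\rangle\ge\lambda|e|^2$ for $t-s\le\theta$. In case (II) we also require $|y|,|\partial_ta|,|\partial_tc|\le C_0$. The constant $C_0$ is fixed and large compared with the data. The set $\cX$ is nonempty and convex.
\end{itemize}
On $[-\delta,0)$, states are extended by $x_0$ and variations of states by $0$.

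Finally, for $G\in L^2(\cF_T)$ we write $\E_s[D_sG]$ for the integrand in its martingale representation, in accordance with the generalized Clark--Ocone formula \cite{Aase}. The It\^o isometry gives the duality formula
\begin{equation}\label{dual}
\E\Big\langle G,\int_0^Tc(s)\,dB(s)\Big\rangle=\E\int_0^T\langle\E_s[D_sG],c(s)\rangle\,ds
\end{equation}
for every square-integrable progressive $c$.

\section{Averaging of the irregular coefficients}

A \emph{smooth field} is a scalar function $F(r,x,\omega)$ that is $\theta$-delayed in $(r,\omega)$, smooth in $x$, and bounded together with each of its $x$-derivatives. For such a field, $|F|_\nu$ means the supremum of $|F(r,\cdot,\omega)|_\nu$ over $(r,\omega)$. Constants may depend on the data and on $p$ and $\nu$, but never on $X\in\cX$ or $Y\in\cY$.

\begin{lemma}\label{lemI}
Let $0<\nu<\frac1{2H}$ and $p\ge2$. For every smooth field $F$, every deterministic $w\in L^2(0,T)$, every $X\in\cX$ and every scalar $Y\in\cY$,
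\[
\Big\|\int_0^Tw(r)F(r,X(r))Y(r)\,dr\Big\|_p\le C\|w\|_{L^2}\,|F|_\nu\,[Y]_p.
\]
\end{lemma}

\begin{proof}
We may assume that $|F|_\nu\le1$ and $[Y]_p<1$.

\emph{Step 1: a Gaussian bound.} Let $(Z,Z')$ be a Gaussian vector in $\R^n\times\R$, with any mean. Suppose that the eigenvalues of $\operatorname{Cov}Z$ lie between two fixed positive multiples of $h^{2H}$, where $h\le\theta$. Splitting off an independent isotropic part of $Z$, we get $|\E\nabla^jF(Z)|\le Ch^{-(\nu+j)H}$ for deterministic $F$. Gaussian integration by parts gives
\[
\E[\nabla^jF(Z)Z']=\E[\nabla^jF(Z)]\,\E Z'+\sum_i\operatorname{Cov}(Z_i,Z')\,\E[\partial_i\nabla^jF(Z)].
\]
Since $|\operatorname{Cov}(Z_i,Z')|\le Ch^H\|Z'\|_2$, we obtain
\begin{equation}\label{gauss}
|\E[\nabla^jF(Z)Z']|\le Ch^{-(\nu+j)H}\|Z'\|_2,\qquad j=0,1.
\end{equation}

\emph{Step 2: a bound at one time.} We claim that
\begin{equation}\label{onepoint}
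\|\E_s[F(r,X(r))Y(r)]\|_p\le C(r-s)^{-\nu H},\qquad 0\le s<r\le s+\theta.
\end{equation}
Put $h_k=2^{-k}(r-s)$ and $s_k=r-h_k$. Let $X_k$ and $Y_k$ be obtained from $X(r)$ and $Y(r)$ by deleting the part over $[s_k,r]$ of the $ds$-integral in \eqref{rep}. The increments $\Delta_k=X_{k+1}-X_k$ and $\Delta_k'=Y_{k+1}-Y_k$ are $\cF_{s_{k+1}}$-measurable, and
\[
|\Delta_k|+\|\Delta_k'\|_p\le Ch_k^{H+1/2},\qquad\|Y_k\|_p\le C.
\]
The function $F=F(r,\cdot)$ is $\cF_s$-measurable, and so are the terms $y(r)$ and $c(r,\cdot)$ of both processes. Therefore, given $\cF_{s_k}$, the pair $(X_k,Y_k)$ is Gaussian and satisfies the hypothesis of Step 1 with $h=h_k$. In particular $\|\E_s[F(X_0)Y_0]\|_p\le Ch_0^{-\nu H}$. Next,
\[
F(X_{k+1})Y_{k+1}-F(X_k)Y_k=\int_0^1\Delta_k\cdot\nabla F(X_{k+1}-\mu\Delta_k)\,Y_{k+1}\,d\mu+F(X_{k+1}-\Delta_k)\Delta_k'.
\]
By \eqref{gauss}, the conditional expectation of this expression given $\cF_{s_{k+1}}$ has $L^p$-norm at most $Ch_k^{1/2-\nu H}$. These bounds are summable, and $F(X_k)Y_k\to F(X(r))Y(r)$ in $L^1$. This proves \eqref{onepoint}.

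\emph{Step 3: summation over scales.} Let $\phi(r)=w(r)F(r,X(r))Y(r)$. Take a uniform grid on $[0,T]$ of mesh $l_0\le\theta$, and its dyadic refinements of mesh $l_k=2^{-k}l_0$. Let $r_k$ be the last point of the $k$-th grid strictly before $r$, and put $S_k=\int_0^T\E_{r_k}\phi(r)\,dr$. The Brownian filtration is left-continuous, so $S_k\to\int_0^T\phi(r)\,dr$ in $L^p$. We have
\[
S_{k+1}-S_k=\sum_I\int_I\big(\E_{r_{k+1}}\phi(r)-\E_{r_k}\phi(r)\big)\,dr,
\]
where $I$ runs over the intervals of the $k$-th grid. The summands are martingale differences. By \eqref{onepoint} and the Cauchy--Schwarz inequality, their $L^p$-norms are at most $Cl_k^{1/2-\nu H}\|w\|_{L^2(I)}$. Burkholder's inequality gives
\[
\|S_{k+1}-S_k\|_p\le Cl_k^{1/2-\nu H}\|w\|_{L^2}.
\]
Also $\|S_0\|_p\le C\|w\|_{L^2}$ by \eqref{onepoint}. Summing over $k$ ends the proof.
\end{proof}

The gradient of a bounded function corresponds to $\nu=1$, which Lemma \ref{lemI} just misses when $H=\frac12$. That case needs another argument.

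\begin{lemma}\label{lemII}
In case {\rm(II)}, let $p\ge2$ and $0\le i\le n$. For every smooth field $F$, every $X\in\cX$ and every scalar $Y\in\cY$,
\[
\Big\|\int_0^T\partial_iF(r,X(r))Y(r)\,dr\Big\|_p\le C\Big(\E\int_0^T|F(r,X(r))|^{16p}dr\Big)^{1/(16p)}[Y]_{16p}.
\]
\end{lemma}

\begin{proof}
For $i=0$ this is H\"older's inequality, so let $i\ge1$.

\emph{Step 1: a Gaussian martingale.} Let $M$ be a continuous martingale on $[t_0,t]$ with $M(t_0)=0$ and deterministic bracket $\Sigma(r)=\int_{t_0}^r\Gamma(\rho)\,d\rho$, where $\lambda^2I\le\Gamma\le C_0^2I$. Then $\Sigma(r)^{-1}M(r)$ is a reverse martingale. Hence $\bar M(\rho)=M(t-\rho)$ is a semimartingale in its own filtration, with drift $-(\Gamma\Sigma^{-1}M)(t-\rho)$ and bracket density $\Gamma(t-\rho)$. For a $C_b^2$ vector field $W(r,x)$, adding the forward and backward Riemann sums gives
\[
\int_{t_0}^t\operatorname{div}(\Gamma W)(r,M(r))\,dr=-\int_{t_0}^tW(r,M(r))\cdot dM(r)-\int_0^{t-t_0}W(t-\rho,\bar M(\rho))\cdot d\bar M(\rho).
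\]
Let $q\ge2$. We estimate the two martingale terms by BDG. For the drift term we use H\"older's inequality and $\|\Sigma(r)^{-1}M(r)\|_{2q}\le C(r-t_0)^{-1/2}$. With $V=\Gamma W$ this yields
\begin{equation}\label{reversal}
\Big\|\int_{t_0}^t\operatorname{div}V(r,M(r))\,dr\Big\|_q\le C\Big(\E\int_{t_0}^t|V(r,M(r))|^{2q}dr\Big)^{1/(2q)}.
\end{equation}
By mollifying $W$ in time, \eqref{reversal} extends to every $V$ that is measurable in $r$ and bounded together with its $x$-derivatives.

\emph{Step 2: a change of measure.} By the stochastic Fubini theorem, a process of the form \eqref{rep} satisfies
\begin{equation}\label{semi}
\begin{gathered}
Y(t)-y(t)=\int_0^t\psi(r)\,dr+\int_0^tc(r,r)\,dB(r),\\
\psi(r)=a(r,r)+\int_0^r\partial_ta(r,s)\,ds+\int_0^r\partial_tc(r,s)\,dB(s).
\end{gathered}
\end{equation}
For $X\in\cX$ the integrands defining $\psi$ are bounded. Thus $\vartheta(r)=c(r,r)^{-1}\psi(r)$ satisfies $\sup_r\E e^{\kappa|\vartheta(r)|^2}\le C$ for some $\kappa>0$ depending only on the data.

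Divide $[0,T]$ into finitely many intervals $[t_0,t_1]$ of length at most $\min(\theta,\kappa/10)$. On each of them, Jensen's inequality gives $\E\exp(10\int_{t_0}^{t_1}|\vartheta|^2dr)\le C$. Consequently
\[
\mathcal E=\exp\Big(-\int_{t_0}^{t_1}\vartheta\cdot dB-\frac12\int_{t_0}^{t_1}|\vartheta|^2dr\Big)
\]
is the density of a probability $\Q$, and $\E[\mathcal E^2+\mathcal E^{-2}]\le C$. So the $L^q$-norm under either of $\P,\Q$ is at most a constant times the $L^{2q}$-norm under the other. On $[t_0,t_1]$,
\begin{equation}\label{underQ}
X(r)=y(r)+X(t_0)-y(t_0)+\int_{t_0}^rc(\rho,\rho)\,d\widetilde B(\rho),
\end{equation}
where $\widetilde B$ is a $\Q$-Brownian motion whose increments are independent of $\cF_{t_0}$.

Let $z$ be a bounded scalar $\theta$-delayed process. On $[t_0,t_1]$, all of $y$, $c$, $F$ and $z$ are $\cF_{t_0}$-measurable. We may therefore apply \eqref{reversal} under $\Q$, conditionally on $\cF_{t_0}$, with $q=2p$. We take for $V$ the field whose $i$-th component is $z(r)F(r,y(r)+X(t_0)-y(t_0)+x)$ and whose other components vanish. Returning to $\P$ and summing over the intervals, we get
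\begin{equation}\label{known}
\sup_{t\le T}\Big\|\int_0^t\partial_iF(r,X(r))z(r)\,dr\Big\|_p\le C\Big(\E\int_0^T|F(r,X(r))z(r)|^{8p}dr\Big)^{1/(8p)}.
\end{equation}
By truncation, \eqref{known} also holds when $z$ merely has bounded moments.

\emph{Step 3: the factor $Y$.} Write $Y=y+S$ as in \eqref{semi}, now for a representation of $Y$. The contribution of $y$ is bounded by \eqref{known} and H\"older's inequality. Put $A(t)=\int_0^t\partial_iF(r,X(r))\,dr$. Then
\[
\int_0^TS\,dA=S(T)A(T)-\int_0^TA\,dS.
\]
By BDG, the $L^p$-norm of the right side is at most $C\sup_t\|A(t)\|_{2p}[Y]_{2p}$. We conclude by \eqref{known} with $z=1$ and with $2p$ in place of $p$.
\end{proof}

From now on, constants may also depend on a bound for the controls involved. The symbol $\eta(\tau)$ denotes a quantity with the same dependence as the constants, which tends to $0$ as $\tau\downarrow0$.

\begin{proposition}\label{avg}
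Assume {\bf(A1)}--{\bf(A4)}. Let $\varphi$ be a component of $b^1,b^1_u,f^1$ or $f^1_u$. Let $u$ be a control, $X\in\cX$, $Y\in\cY$ scalar, and $0\le i\le n$. For $0<\tau\le1$ put
\[
I^\tau(t)=\int_0^tw(t-s)\,\partial_iP_\tau\varphi(t,s,X(s-\delta),u(s))\,Y(s-\delta)\,ds,
\]
where $w=K$ or $w=1$. There is a $\theta$-delayed process $I^0$ such that, for every $p\ge2$,
\begin{equation}\label{Iest}
\sup_t\|I^\tau(t)\|_p\le C[Y]_{16p},\qquad\sup_t\|I^\tau(t)-I^0(t)\|_p\le\eta(\tau)[Y]_{16p}.
\end{equation}
If $i=0$ and $\varphi$ is a bounded jointly Borel function, then $I^0$ is the ordinary integral with $\varphi$ in place of $P_\tau\varphi$.
\end{proposition}

\begin{proof}
Fix $t$ and put $\Phi(r,\cdot)=\varphi(t,r+\delta,\cdot,u(r+\delta))\one_{\{r<t-\delta\}}$. By (A4)(b), $P_\tau\Phi$ is a smooth field and $I^\tau$ is $\theta$-delayed.

In case (I), let $\nu=1-\alpha<\frac1{2H}$ and choose $\nu'\in(\nu,\nu+2]$ with $\nu'<\frac1{2H}$. Apply Lemma \ref{lemI} to $\partial_iP_\tau\Phi$ with exponent $\nu$, and to $\partial_i(P_\tau\Phi-P_{\tau'}\Phi)$ with exponent $\nu'$. Together with \eqref{heat1} and \eqref{heat2}, this shows that $I^\tau(t)$ is Cauchy in $L^p$ and gives \eqref{Iest}.

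In case (II) we use Lemma \ref{lemII} in the same way. Since $\Phi$ is bounded, it suffices to show that
\begin{equation}\label{L1}
\E\int_0^T|P_\tau\Phi-\Phi|(r,X(r))\,dr\le\eta(\tau).
\end{equation}
Let $R$ be a bound for $|u|$. For $\varrho>0$ set
\[
e_{\tau,\varrho}(r)=\sup_{t,\ |z|\le R}\int_{|x|\le\varrho}|P_\tau\varphi-\varphi|(t,r+\delta,x,z)\,dx.
\]
For fixed $r$, the functions $\varphi(t,r+\delta,\cdot,z)$ in this supremum form a totally bounded subset of $\mathbb B$. Hence $e_{\tau,\varrho}(r)\to0$ as $\tau\downarrow0$. By \eqref{underQ}, the $\Q$-conditional density of $X(r)$ given $\cF_{t_0}$ is at most $C(r-t_0)^{-n/2}$, and $\Q(|X(r)|>\varrho)\le C/\varrho$. Thus
\[
\E^{\Q}\int_{t_0}^{t_1}|P_\tau\Phi-\Phi|(r,X(r))\,dr\le C\int_{t_0}^{t_1}\min\big(1,(r-t_0)^{-n/2}e_{\tau,\varrho}(r)\big)\,dr+\frac C\varrho.
\]
Let $\tau\downarrow0$ and then $\varrho\to\infty$. Returning to $\P$ gives \eqref{L1}.

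In both cases $I^\tau(t)$ converges almost surely for each $t$ along a sufficiently fast sequence of values of $\tau$. This provides a $\theta$-delayed version of $I^0$.

For the last assertion, fix $\nu\in(0,2]$ with $\nu<\frac1{2H}$. By Lemma \ref{lemI} and \eqref{heat2}, every smooth field with $|F|\le1$ satisfies
\[
\Big\|\int_0^{t-\delta}w(t-\delta-r)\,(P_\tau F-F)(r,X(r))\,Y(r)\,dr\Big\|_2\le C\tau^{\nu/2}[Y]_2.
\]
For fixed $\tau$ this inequality is preserved under bounded pointwise limits of $F$. It therefore holds for all measurable $\theta$-delayed fields with $|F|\le1$. Apply it to a multiple of $\Phi$ and let $\tau\downarrow0$.
\end{proof}

For $0<\tau\le1$ put $b_\tau=b^0+P_\tau b^1$ and $f_\tau=f^0+P_\tau f^1$. For a control $u$ and $X\in\cX$, let $\Psi_\tau(u,X)$ and $\cJ_\tau(u,X)$ be the right sides of \eqref{state} and \eqref{cost}, computed with $X,b_\tau,f_\tau$ in place of $X^u,b,f$. Their linearizations at $(u,X)$, in the directions of $Y\in\cY$ and of a control $v$, are
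\begin{align*}
\cL_\tau Y(t)&=\int_0^tK(t-s)\,\partial_xb_\tau\,Y(s-\delta)\,ds+\int_0^tK(t-s)\,\partial_x\sigma\,Y(s-\delta)\,dB(s),\\
\cM_\tau v(t)&=\int_0^tK(t-s)\,\partial_ub_\tau\,v(s)\,ds+\int_0^tK(t-s)\,\partial_u\sigma\,v(s)\,dB(s),\\
\ell_\tau(Y)&=\E\Big[\partial_xg(X(T))Y(T)+\int_0^T\partial_xf_\tau\,Y(s-\delta)\,ds\Big],\qquad
m_\tau(v)=\E\int_0^T\partial_uf_\tau\,v(s)\,ds.
\end{align*}
The coefficients inside the integrals are evaluated at $(t,s,X(s-\delta),u(s))$.

To write these processes in the form \eqref{rep}, we put the terms containing $b^1$ into $y$, those containing $b^0$ into $a$, and those containing $\sigma$ into $c$. By (A3) and (A4), $\Psi_\tau(u,X)\in\cX$ and $\cL_\tau Y,\cM_\tau v\in\cY$. We now apply Proposition \ref{avg}. For $\Psi_\tau,\cJ_\tau$ we take $Y=1$. For $\cM_\tau,m_\tau$ we take the components of $v(\cdot+\delta)$, which are $\theta$-delayed whenever $b^1$ or $f^1$ depends on $u$. We obtain limits $\Psi\in\cX$, $\cJ$, $\cL$, $\cM$, $\ell$, $m$ as $\tau\downarrow0$, with
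\begin{equation}\label{opest}
\begin{aligned}
[\Psi_\tau]_p&\le C,&\quad[\Psi_\tau-\Psi]_p+|\cJ_\tau-\cJ|&\le\eta(\tau),\\
[\cL_\tau Y]_p+|\ell_\tau(Y)|&\le C[Y]_{16p},&[(\cL_\tau-\cL)Y]_p+|(\ell_\tau-\ell)(Y)|&\le\eta(\tau)[Y]_{16p},\\
[\cM_\tau v]_p+|m_\tau(v)|&\le C\sup|v|,&[(\cM_\tau-\cM)v]_p+|(m_\tau-m)(v)|&\le\eta(\tau)\sup|v|.
\end{aligned}
\end{equation}
These estimates are uniform over $X\in\cX$ and over controls $u$ with a common bound.

Fix an integer $N>T/\delta$. If $Y$ vanishes on $[-\delta,t)$, then $\cL_\tau Y$ and $\cL Y$ vanish before time $t+\delta$. Hence
\begin{equation}\label{nil}
\cL_\tau^N=\cL^N=0.
\end{equation}

\begin{proposition}\label{wp}
Assume {\bf(A1)}--{\bf(A4)}. For every control $u$ there is a unique $X^u\in\cX$ with $X^u=\Psi(u,X^u)$. We define $J(u)=\cJ(u,X^u)$. If $b^1,f^1$ are bounded jointly Borel functions, then $X^u$ is the unique solution of \eqref{state} in the ordinary sense and $J(u)$ is given by \eqref{cost}.
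\end{proposition}

\begin{proof}
If two elements of $\cX$ agree before time $t$, their images under $\Psi(u,\cdot)$ agree before time $t+\delta$. So the $N$-th iterate of $\Psi(u,\cdot)$ is constant on $\cX$, and its value is the unique fixed point. The last claim follows from the last assertion of Proposition \ref{avg}, because \eqref{state} determines an ordinary solution successively on intervals of length $\delta$.
\end{proof}

\section{The time-advanced adjoint equation}

Fix a control $\hat u$ and put $\hat X=X^{\hat u}$. Unless stated otherwise, the linearizations are now taken at $(\hat u,\hat X)$. Let $\xi=\partial_xg(\hat X(T))$ and $\zeta(s)=\E_s[D_s\xi]$. For $\tau>0$ define the Hamiltonian
\begin{align*}
\cH_\tau(s,x,z)&=f_\tau(s,x,z)+K(T-s)\big(\langle\E_s\xi,b_\tau(T,s,x,z)\rangle+\langle\zeta(s),\sigma(T,s,x,z)\rangle\big)\\
&\quad+\int_s^TK(t-s)\big(\langle\E_sp_\tau(t),b_\tau(t,s,x,z)\rangle+\langle q_\tau(t,s),\sigma(t,s,x,z)\rangle\big)\,dt.
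\end{align*}
Here $(p_\tau,q_\tau)$ is to solve the anticipated backward SVIE
\begin{equation}\label{adj}
\left\{
\begin{aligned}
p_\tau(t)&=\one_{\{t<T-\delta\}}\,\partial_x\cH_\tau(t+\delta,\hat X(t),\hat u(t+\delta))-\int_t^Tq_\tau(t,s)\,dB(s),\\
q_\tau(t,s)&=\E_s[D_sp_\tau(t)],\qquad s<t,
\end{aligned}\right.
\end{equation}
with $p_\tau$ adapted. This is an M-solution in the sense of Yong \cite{Yong}. Only the coefficients are smoothed in \eqref{adj}: the process $\hat X$ is the state of the irregular system. We abbreviate $\hat\cH_\tau(t,z)=\cH_\tau(t,\hat X(t-\delta),z)$.

The processes $p_\tau$ need not converge as functions. In Section 6 they concentrate on the support of a local time. The next theorem shows that they converge as functionals on $\cY$, and that the conditional expectations needed for the maximum principle converge strongly.

\begin{theorem}[\textbf{Adjoint equation}]\label{thmadj}
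Assume {\bf(A1)}--{\bf(A4)}.
\begin{itemize}
\item[(i)] For each $\tau\in(0,1]$, equation \eqref{adj} has a unique solution with $\int_0^T\|p_\tau(t)\|_2\,dt<\infty$.
\item[(ii)] For every $F\in\cY$, the limit
\[
\Lambda(F)=\lim_{\tau\downarrow0}\E\Big[\langle\xi,F(T)\rangle+\int_0^T\langle p_\tau(t),F(t)\rangle\,dt\Big]
\]
exists. The functional $\Lambda$ is the unique linear solution of the weak adjoint equation
\begin{equation}\label{weakadj}
\Lambda(F)=\ell(F)+\Lambda(\cL F),\qquad F\in\cY,
\end{equation}
and it is given by $\Lambda=\sum_{j<N}\ell\circ\cL^j$.
\item[(iii)] For every control $u$, the limits
\begin{align*}
\mathsf G(t)&=\lim_{\tau\downarrow0}\E\big[\partial_z\hat\cH_\tau(t,\hat u(t))\,\big|\,\cG_t\big],\\
\mathsf W(t;u)&=\lim_{\tau\downarrow0}\E\big[\hat\cH_\tau(t,u(t))-\hat\cH_\tau(t,\hat u(t))\,\big|\,\cG_t\big]
\end{align*}
exist in $L^1(dt\otimes\P)$. For all controls $v$ and $u$,
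\begin{align}
\E\int_0^T\langle\mathsf G(t),v(t)\rangle\,dt&=\Lambda(\cM v)+m(v),\label{idG}\\
\E\int_0^T\mathsf W(t;u)\,dt&=\Lambda\big(\Psi(u,\hat X)-\hat X\big)+\cJ(u,\hat X)-J(\hat u).\label{idW}
\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
(i) The first line of \eqref{adj} says that
\[
p_\tau(t)=\one_{\{t<T-\delta\}}\,\E_t\big[\partial_x\cH_\tau(t+\delta,\hat X(t),\hat u(t+\delta))\big],
\]
and it then determines $q_\tau(t,s)$ for $s>t$ by martingale representation. The right side involves $p_\tau$ only on $(t+\delta,T]$. We can thus solve backwards in $N$ steps. Integrability is preserved at each step, because the derivatives of $b_\tau,f_\tau,\sigma$ are bounded and
\[
\int_0^tK(t-s)\big(\|\E_sG\|_2+\|\E_s[D_sG]\|_2\big)\,ds\le C\|G\|_2,\qquad G\in L^2(\cF_t).
\]

(ii) Let $\Lambda_\tau(F)$ be the expectation in the statement. Consider a process $Z(t)=\int_0^tK(t-s)a(t,s)\,ds+\int_0^tK(t-s)c(t,s)\,dB(s)$, with $a,c$ progressive in $s$ and bounded in $L^2(\P)$. By \eqref{dual} and Fubini's theorem, which the last estimate justifies,
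\begin{equation}\label{duality}
\begin{aligned}
\Lambda_\tau(Z)=\E\int_0^T\Big[&K(T-s)\big(\langle\E_s\xi,a(T,s)\rangle+\langle\zeta(s),c(T,s)\rangle\big)\\
&+\int_s^TK(t-s)\big(\langle\E_sp_\tau(t),a(t,s)\rangle+\langle q_\tau(t,s),c(t,s)\rangle\big)\,dt\Big]ds.
\end{aligned}
\end{equation}
Taking $Z=\cL_\tau F$ and using \eqref{adj}, we find
\[
\Lambda_\tau(\cL_\tau F)=\E\int_\delta^T\big\langle(\partial_x\cH_\tau-\partial_xf_\tau)(s,\hat X(s-\delta),\hat u(s)),F(s-\delta)\big\rangle\,ds=\Lambda_\tau(F)-\ell_\tau(F).
\]
By \eqref{nil}, $\Lambda_\tau=\sum_{j<N}\ell_\tau\circ\cL_\tau^j$. For the same reason \eqref{weakadj} has the unique solution $\Lambda=\sum_{j<N}\ell\circ\cL^j$. Comparing the two sums factor by factor with \eqref{opest}, we obtain
\begin{equation}\label{Lest}
|\Lambda_\tau(F)|\le C[F]_{p_0},\qquad|\Lambda_\tau(F)-\Lambda(F)|\le\eta(\tau)[F]_{p_0},\qquad p_0=2\cdot16^N.
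\end{equation}

(iii) Formula \eqref{duality} with $Z=\cM_\tau v$ gives
\[
\E\int_0^T\langle\partial_z\hat\cH_\tau(t,\hat u(t)),v(t)\rangle\,dt=\Lambda_\tau(\cM_\tau v)+m_\tau(v).
\]
By \eqref{opest} and \eqref{Lest}, the right side tends to $\Lambda(\cM v)+m(v)$, uniformly over controls with $|v|\le1$. The $L^1$-norm of a $(\cG_t)$-progressive process is the supremum of its pairings with such $v$. So the conditional gradients are Cauchy in $L^1$, and \eqref{idG} holds.

In the same way, \eqref{duality} gives
\begin{align*}
\E\int_0^T\big(\hat\cH_\tau(t,u(t))-\hat\cH_\tau(t,\hat u(t))\big)\,dt
&=\Lambda_\tau\big(\Psi_\tau(u,\hat X)-\Psi_\tau(\hat u,\hat X)\big)\\
&\quad+\cJ_\tau(u,\hat X)-\cJ_\tau(\hat u,\hat X).
\end{align*}
This tends to the right side of \eqref{idW}, uniformly over controls with a common bound. Apply it to $u\one_E+\hat u\one_{E^c}$, where $E$ ranges over the $(\cG_t)$-progressive sets. This proves the Cauchy property in $L^1$ and \eqref{idW}.
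\end{proof}

\begin{remark}
If $b^1=f^1=0$, nothing depends on $\tau$. Then $\mathsf G$ and $\mathsf W$ are the usual conditional gradient and conditional increment of the Hamiltonian.
\end{remark}

\section{The necessary maximum principle}

We first record a continuity property. Suppose that $u_\varepsilon\to\hat u$ uniformly, and that $X_\varepsilon\in\cX$ tends to $\hat X$ in $\cY$. Then, for fixed $Y$ and $v$,
\begin{equation}\label{cont}
\cL Y,\ \cM v,\ \ell(Y),\ m(v)\ \text{ at }(u_\varepsilon,X_\varepsilon)\ \text{ converge to their values at }(\hat u,\hat X).
\end{equation}
Indeed, for fixed $\tau>0$ the corresponding statement follows from H\"older's inequality, since the derivatives of the smoothed coefficients are bounded and uniformly continuous. The uniformity in \eqref{opest} then lets us send $\tau$ to $0$.

We shall also average the linearizations along segments of pairs $(u,X)$. For $\tau>0$ this means averaging their coefficients. Since $\cX$ is convex, Minkowski's inequality shows that the averaged operators have limits as $\tau\downarrow0$ and satisfy \eqref{opest} and \eqref{nil}. They also satisfy \eqref{cont} when both ends of the segment tend to $(\hat u,\hat X)$.

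\begin{lemma}\label{diff}
For small $\varepsilon\ne0$, let $X_\varepsilon\in\cX$ satisfy $X_\varepsilon=\Psi(\hat u,X_\varepsilon)+\varepsilon F_\varepsilon$, with $(F_\varepsilon)$ bounded in $\cY$. Then $X_\varepsilon\to\hat X$ in $\cY$ as $\varepsilon\to0$. If moreover $F_\varepsilon\to F$ in $\cY$, then
\[
\varepsilon^{-1}\big(\cJ(\hat u,X_\varepsilon)-J(\hat u)\big)\to\Lambda(F).
\]
The same holds for one-sided limits.
\end{lemma}

\begin{proof}
Let $\bar\cL_\varepsilon$ and $\bar\ell_\varepsilon$ be the averages of $\cL$ and $\ell$ along the segment from $(\hat u,\hat X)$ to $(\hat u,X_\varepsilon)$. Put $Z_\varepsilon=(X_\varepsilon-\hat X)/\varepsilon$. Apply the fundamental theorem of calculus for $\tau>0$ and let $\tau\downarrow0$. This gives
\[
Z_\varepsilon=\bar\cL_\varepsilon Z_\varepsilon+F_\varepsilon,\qquad\cJ(\hat u,X_\varepsilon)-J(\hat u)=\varepsilon\,\bar\ell_\varepsilon(Z_\varepsilon).
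\]
By \eqref{nil}, $Z_\varepsilon=\sum_{j<N}\bar\cL_\varepsilon^jF_\varepsilon$, which is bounded in $\cY$. Hence $X_\varepsilon\to\hat X$.

Now suppose that $F_\varepsilon\to F$, and put $Y=\sum_{j<N}\cL^jF$, so that $Y=\cL Y+F$. Then
\[
Z_\varepsilon-Y=\sum_{j<N}\bar\cL_\varepsilon^j\big((\bar\cL_\varepsilon-\cL)Y+F_\varepsilon-F\big).
\]
This tends to $0$ in $\cY$ by \eqref{opest} and \eqref{cont}. Therefore $\bar\ell_\varepsilon(Z_\varepsilon)\to\ell(Y)=\Lambda(F)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[\textbf{Necessary maximum principle}]\label{main}
Assume {\bf(A1)}--{\bf(A4)}. Let $\hat u\in\cA$, and let $\mathsf G$ and $\mathsf W$ be given by Theorem \ref{thmadj}.
\begin{itemize}
\item[(i)] For every control $v$, the following derivative exists and
\begin{equation}\label{grad}
\frac d{d\varepsilon}J(\hat u+\varepsilon v)\Big|_{\varepsilon=0}=\E\int_0^T\langle\mathsf G(t),v(t)\rangle\,dt.
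\end{equation}
In particular, it vanishes for all $v$ if and only if $\mathsf G=0$ holds $dt\otimes\P$-a.e.
\item[(ii)] If $U$ is convex and $\hat u$ maximizes $J$ over $\cA$, then $dt\otimes\P$-a.e.
\begin{equation}\label{vi}
\langle\mathsf G(t),z-\hat u(t)\rangle\le0\qquad\text{for all }z\in U.
\end{equation}
\item[(iii)] If $U$ is arbitrary, $\sigma$ does not depend on $u$, and $\hat u$ maximizes $J$ over $\cA$, then for every $u\in\cA$
\begin{equation}\label{max}
\mathsf W(t;u)\le0\qquad dt\otimes\P\text{-a.e.}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $X_\varepsilon=X^{\hat u+\varepsilon v}$. Let $\bar\cM_\varepsilon$ and $\bar m_\varepsilon$ be the averages of $\cM$ and $m$ along the segment from $(\hat u,X_\varepsilon)$ to $(\hat u+\varepsilon v,X_\varepsilon)$. Then
\[
X_\varepsilon=\Psi(\hat u,X_\varepsilon)+\varepsilon\bar\cM_\varepsilon v,\qquad J(\hat u+\varepsilon v)=\cJ(\hat u,X_\varepsilon)+\varepsilon\,\bar m_\varepsilon(v).
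\]
The family $\bar\cM_\varepsilon v$ is bounded in $\cY$, so $X_\varepsilon\to\hat X$ by Lemma \ref{diff}. By \eqref{cont}, $\bar\cM_\varepsilon v\to\cM v$ and $\bar m_\varepsilon(v)\to m(v)$. The second part of Lemma \ref{diff} shows that the derivative exists and equals $\Lambda(\cM v)+m(v)$. Now use \eqref{idG}.

(ii) Let $z\in U$, let $E$ be a $(\cG_t)$-progressive set, and put $v=(z-\hat u)\one_E$. Then $\hat u+\varepsilon v\in\cA$ for $0\le\varepsilon\le1$, so the right side of \eqref{grad} is nonpositive. Since $E$ is arbitrary, the inequality in \eqref{vi} holds a.e.\ for this $z$. It remains to let $z$ run over a countable dense subset of $U$.

(iii) We use the classical chattering method \cite{Warga}. Fix $u\in\cA$ and $\varepsilon\in(0,1)$, and put
\[
\Psi^\varepsilon=(1-\varepsilon)\Psi(\hat u,\cdot)+\varepsilon\Psi(u,\cdot),\qquad
\cJ^\varepsilon=(1-\varepsilon)\cJ(\hat u,\cdot)+\varepsilon\cJ(u,\cdot).
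\]
By convexity $\Psi^\varepsilon$ maps $\cX$ into itself. As in Proposition \ref{wp}, its $N$-th iterate is constant and equal to its fixed point $X_\varepsilon$. We first show that
\begin{equation}\label{relax}
\cJ^\varepsilon(X_\varepsilon)\le J(\hat u).
\end{equation}

Let $\chi_k(s)=1$ if the fractional part of $ks$ is less than $\varepsilon$, and $\chi_k(s)=0$ otherwise. Then $\chi_k\to\varepsilon$ weakly$^*$ in $L^\infty(0,T)$, and $u_k=\chi_ku+(1-\chi_k)\hat u$ belongs to $\cA$. Let $X_k,X\in\cX$ be such that $X_k(t)\to X(t)$ in $L^2$ for every $t$. We claim that
\begin{equation}\label{chat}
\Psi(u_k,X_k)(t)\to\Psi^\varepsilon(X)(t)\ \text{ in }L^2\text{ for every }t,\qquad\cJ(u_k,X_k)\to\cJ^\varepsilon(X).
\end{equation}
By \eqref{opest}, it is enough to prove this for the smoothed coefficients with $\tau>0$ fixed. These are bounded and Lipschitz in $x$, so
\[
\|\Psi_\tau(u_k,X_k)(t)-\Psi_\tau(u_k,X)(t)\|_2^2\le C_\tau\int_0^tK(t-s)^2\,\E\big[1\wedge|(X_k-X)(s-\delta)|^2\big]\,ds\to0.
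\]
In $\Psi_\tau(u_k,X)(t)$ the stochastic integral does not depend on $k$. The $ds$-integral is bounded, and it converges for each $\omega$ to the required convex combination, by the weak$^*$ convergence of $\chi_k$. The running reward is handled in the same way, and $g$ is Lipschitz. This proves \eqref{chat}.

Apply \eqref{chat} $N$ times, starting from a fixed element of $\cX$. We get $X^{u_k}(t)\to X_\varepsilon(t)$ in $L^2$ for every $t$, and then $J(u_k)\to\cJ^\varepsilon(X_\varepsilon)$. Since $J(u_k)\le J(\hat u)$, inequality \eqref{relax} follows.

Now let $\varepsilon\downarrow0$. We have
\[
X_\varepsilon=\Psi(\hat u,X_\varepsilon)+\varepsilon F_\varepsilon,\qquad F_\varepsilon=\Psi(u,X_\varepsilon)-\Psi(\hat u,X_\varepsilon).
\]
By \eqref{opest} the family $(F_\varepsilon)$ is bounded in $\cY$, so $X_\varepsilon\to\hat X$. The bounds on the averaged linearizations show that $\Psi$ and $\cJ$ are continuous in $X$ for the topology of $\cY$. Thus $F_\varepsilon\to\Psi(u,\hat X)-\hat X$. Lemma \ref{diff}, \eqref{idW} and \eqref{relax} give
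\[
\E\int_0^T\mathsf W(t;u)\,dt=\lim_{\varepsilon\downarrow0}\frac{\cJ^\varepsilon(X_\varepsilon)-J(\hat u)}\varepsilon\le0.
\]
Replacing $u$ by $u\one_E+\hat u\one_{E^c}$ multiplies $\mathsf W(\cdot\,;u)$ by $\one_E$. The choice $E=\{\mathsf W(\cdot\,;u)>0\}$ gives \eqref{max}.
\end{proof}

\section{Optimal consumption with a delayed threshold bonus}

Consider a cash flow that earns a bonus at rate $\kappa\ge0$ whenever its value $\delta$ time units earlier exceeded a level $\bar x$:
\[
X^u(t)=x_0+\int_0^t\big(\kappa\one_{\{X^u(s-\delta)>\bar x\}}-u(s)\big)\,ds+B(t).
\]
The initial path is a constant $x_0\le\bar x$. The consumption rate lies in $U=[u_-,u_+]\subset(0,\infty)$, the subfiltration $(\cG_t)$ is arbitrary, and
\[
J(u)=\E\Big[X^u(T)+\int_0^T\log u(s)\,ds\Big].
\]
After a cutoff in $u$ outside $U$, assumptions (A1)--(A4) hold in case (II). For $j\ge1$ let $S_j(t)$ be the set of $(r_1,\dots,r_j)$ such that $t<r_1$, $r_i+\delta<r_{i+1}$ for $i<j$, and $r_j<T-\delta$.

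\begin{theorem}
Let $\hat u$ be optimal and let $L$ be the local time of $\hat X$ at $\bar x$. Then, $dt\otimes\P$-a.e.,
\[
\hat u(t)=\max\Big(u_-,\min\Big(u_+,\frac1{\E[\pi(t)|\cG_t]}\Big)\Big),\qquad
\pi(t)=1+\sum_{j=1}^{N}\kappa^j\int_{S_j(t)}dL(r_1)\cdots dL(r_j).
\]
\end{theorem}

\begin{proof}
Here $\xi=1$ and $\zeta=0$. Put $\pi_\tau(t)=1+\int_t^Tp_\tau(r)\,dr$. Equation \eqref{adj} becomes
\[
p_\tau(t)=\kappa\gamma_\tau(\hat X(t)-\bar x)\,\E_t[\pi_\tau(t+\delta)]\,\one_{\{t<T-\delta\}},
\]
and $\partial_z\hat\cH_\tau(t,z)=1/z-\E_t\pi_\tau(t)$. By iteration, $\E_t\pi_\tau(t)$ is the $\cF_t$-conditional expectation of the expression defining $\pi(t)$, with $\gamma_\tau(\hat X(r)-\bar x)\,dr$ in place of $dL(r)$.

The process $\hat X$ is a Brownian motion with bounded drift. Its local times are jointly continuous, and their supremum has moments of all orders. By the occupation formula, the measures $\gamma_\tau(\hat X(r)-\bar x)\,dr$ converge weakly, almost surely, to the atomless measure $dL$, and their masses are bounded by that supremum. Dominated convergence gives
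\[
\mathsf G(t)=\frac1{\hat u(t)}-\E[\pi(t)|\cG_t].
\]
The formula for $\hat u$ now follows from \eqref{vi}.
\end{proof}

\begin{remark}
The drift has zero derivative at almost every $x$. Inserting that derivative in the classical adjoint equation would give $\pi=1$, and would miss the incentive to save near the threshold.
\end{remark}

\section{Two counterexamples}

The first example shows that the exponent in case (I) cannot be lowered in Theorem \ref{main}(i).

\begin{proposition}
Let $H\in(0,1)$ and $-\frac1{2H}<\alpha<1-\frac1{2H}$. There are scalar data satisfying {\bf(A1)}--{\bf(A4)}, apart from the lower bound on $\alpha$, for which the state and $J$ are well defined but the derivative in \eqref{grad} does not exist at $\hat u=0$ in the direction $v=1$.
\end{proposition}

\begin{proof}
Take $\delta=1$, $T=2$, $x_0=0$, $\sigma=1$, $f=0$ and trivial $(\cG_t)$. Let
\[
b^0=u\one_{\{s\le1\}}\ \text{ for }|u|\le1,\qquad b^1=\varphi(x)\one_{\{s>1\}},\qquad g(x)=\Theta x,
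\]
with $\varphi\in\cC^\alpha$ and $\Theta\in L^\infty(\cF_2)$. Put $B^H(r)=\int_0^rK(r-s)\,dB(s)$ and $k(r)=\int_0^rK(s)\,ds$. We have $\cC^\alpha\subset\cC^{-\nu}$ for some $\nu\in(0,\frac1{2H})$, so Lemma \ref{lemI} and \eqref{heat2} still define the state. For the constant control $\varepsilon$,
\[
X^\varepsilon(2)=B^H(2)+\varepsilon\big(k(2)-k(1)\big)+R_\varepsilon\varphi,\qquad
R_\varepsilon\varphi=\int_0^1K(1-r)\,\varphi\big(B^H(r)+\varepsilon k(r)\big)\,dr,
\]
and each $R_\varepsilon$ is a bounded operator from $\cC^\alpha$ to $L^1(\P)$.

Suppose that the derivative exists for all $\varphi$ and $\Theta$. Applying the uniform boundedness principle first in $\Theta$ and then in $\varphi$, we see that the operators $j(R_{1/j}-R_0)$, $j\ge1$, have bounded norms. Apply them to $\cos\mu x$ and $\sin\mu x$ with $\mu\ge1$, and let $j\to\infty$. With $w(r)=K(1-r)k(r)$ this gives
\begin{equation}\label{ubp}
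\mu\|A_\mu\|_1\le C\mu^\alpha,\qquad A_\mu=\int_0^1w(r)\,e^{\mathrm i\mu B^H(r)}\,dr.
\end{equation}
Since $w>0$ and $\|B^H(r)-B^H(s)\|_2\le C|r-s|^H$, we have
\[
\|A_\mu\|_2^2=\int_0^1\!\!\int_0^1w(r)w(s)\,e^{-\mu^2\|B^H(r)-B^H(s)\|_2^2/2}\,dr\,ds\ge C^{-1}\mu^{-1/H}.
\]
Lemma \ref{lemI} gives $\|A_\mu\|_4\le C\mu^{-\nu}$ for every $\nu\in(0,\frac1{2H})$. By H\"older's inequality,
\[
\|A_\mu\|_1\ge\|A_\mu\|_2^3\,\|A_\mu\|_4^{-2}\ge C^{-1}\mu^{2\nu-3/(2H)}.
\]
Letting $\mu\to\infty$ in \eqref{ubp} and then $\nu\uparrow\frac1{2H}$, we obtain $\alpha\ge1-\frac1{2H}$, a contradiction.
\end{proof}

\begin{remark}
For $H>\frac12$ we may take $\alpha>0$. So Theorem \ref{main}(i) does not extend to bounded Borel drifts beyond $H=\frac12$. We leave open the case $\mathbb B=\cC^\alpha$ with $\alpha=1-\frac1{2H}$.
\end{remark}

The second example shows that the lag in (A4)(b) must be strictly larger than the delay.

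\begin{proposition}
There is a scalar problem with $\cG_t=\cF_{t-\delta}$ and convex $U$, satisfying all the assumptions of case {\rm(II)} except {\bf(A4)}{\rm(b)}, with an optimal control for which the limit $\mathsf G$ exists on $[0,\delta]$ and violates \eqref{vi}.
\end{proposition}

\begin{proof}
Take $H=\frac12$, $\delta=1$, $T=2$, $U=[0,1]$, $x_0=0$, $\sigma=1$ and $g=0$. Put $k(s)=\int_s^1\gamma_r(0)\,dr$ for $s\le1$. For $u\in U$ let
\[
b=b^0=u\one_{\{s\le1\}},\qquad f^0=-k(s)u\one_{\{s\le1\}},\qquad f^1=u\big(4\one_{\{x>0\}}-3\big)\one_{\{s>1\}}.
\]
Every $u\in\cA$ is deterministic on $[0,1]$. There $X^u(r)=B(r)+y(r)$, with $y(r)=\int_0^ru(s)\,ds\ge0$. Since $f^1\le\one_{\{x>0\}}$ and $\P(B(r)+y>0)\le\frac12+\gamma_r(0)y$ for $y\ge0$,
\[
J(u)\le\int_0^1\Big(\P\big(B(r)+y(r)>0\big)-\gamma_r(0)y(r)\Big)\,dr\le\frac12.
\]
Equality holds for $\hat u(s)=\one_{\{s>1,\ B(s-1)>0\}}$, which is therefore optimal. For $r<1$, equation \eqref{adj} gives $p_\tau(r)=4\one_{\{B(r)>0\}}\gamma_\tau(B(r))$, and so $\E p_\tau(r)=2\gamma_{r+\tau}(0)$. Hence, for $t<1$,
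\[
\E\big[\partial_z\hat\cH_\tau(t,\hat u(t))\,\big|\,\cG_t\big]=-k(t)+2\int_t^1\gamma_{r+\tau}(0)\,dr\longrightarrow k(t)>0.
\]
As $\hat u(t)=0$ there, \eqref{vi} fails for $z=1$.
\end{proof}

\end{document}
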